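Claude

*Autonomous unpublished manuscript*

COMPUTER SCIENCE

# Assumption-Free Error Bounds as Accurate as Cross-Validation Itself

An upper confidence bound on the test error is constructed for an arbitrary learning method. It is computed from the training set, contains no complexity or stability parameter, and holds for every finite data set. It refers to a mixture of algorithms generated by the method after a few training objects have been deleted by a special rule. Its overestimation is shown to be governed by the actual error of the leave-one-out estimate for the given method and data, although the learner does not know this error. In the sub-Gaussian case, the leading constant is the best possible. If cross-validation has accuracy $\varepsilon$, the bound reaches that accuracy after about $1/\varepsilon$ deletions, whereas a hold-out bound needs about $1/\varepsilon^2$. This number is optimal up to a logarithmic factor.

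We use the combinatorial setting of Vorontsov [1]. A set $X^L$ of $L=l+k$ objects is fixed together with their outputs, and equal objects are distinguished by their indices. The loss of an algorithm $a$ on an object $x$ is a number $I(x,a)\in[0,1]$, for example, the error indicator. For a randomized algorithm, it is the mean loss. The average loss of $a$ on a set $T$ is denoted by $\nu(a,T)$. A learning method $\mu$ assigns an algorithm $\mu(T)$ to every nonempty unordered set $T$.

All partitions of $X^L$ into a training set $X^l$ and a testing set $X^k$ have equal weight. The average of $\nu(\mu(X^l),X^k)$ over them is the complete cross-validation functional $Q_c^{l,k}(\mu,X^L)$. Probabilities refer to the choice of a partition and to the learner's own random choices, so the data need not be random. For $T\subset X^L$, put

$$c(T)=\frac1{|T|}\sum_{x\in T}I\bigl(x,\mu(T\setminus x)\bigr),\qquad r(T)=\nu\bigl(\mu(T),X^L\setminus T\bigr).$$

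Thus, $c(T)=Q_c^{|T|-1,1}(\mu,T)$ is the leave-one-out estimate, which is known from $T$, and $r(T)$ is the unknown error outside $T$.

The probabilistic setting is included as the case $k=\infty$. The training objects and their outputs are then independent and identically distributed, all losses are measurable, and the errors on $X^k$ and on $X^L\setminus T$ both mean the expected loss. Fractions containing $k$ are replaced by their limits. The proofs of Theorems 1–4 apply to both settings.

The problem is to bound the test error from the training set with as little overestimation as possible. The following approaches are known. Throughout, $\eta\in(0,1)$ is the admissible probability of failure, $H=\ln(1/\eta)$, and $u_+=\max\{u,0\}$.

1. *Complexity bounds.* In [1], the growth function of a family is replaced by a local one, three causes of overestimation are identified, and it is proposed to abandon complexity characteristics altogether. The bounds obtained there depend on the hidden part of $X^L$.

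2. *Hold-out bounds.* If $j$ objects are withheld from training, their error frequency plus $\sqrt{H/2j}$ bounds the expected loss for any method. Blum, Kalai, and Langford [2] obtained guarantees of the same order for mixtures of algorithms produced by cross-validation and by progressive validation. In this way, accuracy $l^{-1/2}$ costs a constant fraction of the training set.

3. *Stability bounds.* The leave-one-out estimate withholds a single object and often has accuracy $l^{-1/2}$. Finite-sample confidence bounds based on it require a known stability parameter [3, 4]. The intervals of [5] are asymptotic and also assume stability.

4. *Bounds for special methods.* Observable bounds are available for methods with a suitable compression property [6]. If the number of leave-one-out errors never exceeds $d$, a mixture of algorithms trained on prefixes of the sample has error $O((d+H)/l)$ [7]. A worst-case leave-one-out inequality is also the basis of the optimal agnostic bound [8].

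There are also negative results. The variance of a cross-validation estimate has no universally unbiased estimator [9]. Assumption-free tests of the expected error of a method have little power unless the data set is much larger than the training set [10]. One might therefore expect that a learner can profit from accurate cross-validation only if its accuracy has been proved in advance. It will be shown that no such proof is needed.

**Definition 1.** Let $0<\theta<1$ and $1\le j<l$. The *weighted deletion* of depth $j$ starts from $T_0=X^l$. For $i=1,\dots,j$, it chooses $z_i\in T_{i-1}$ with probabilities

$$\mathrm P\{z_i=z\mid T_0,\dots,T_{i-1}\}=\frac{1-\theta I\bigl(z,\mu(T_{i-1}\setminus z)\bigr)}{|T_{i-1}|\,\bigl(1-\theta c(T_{i-1})\bigr)}\tag{1}$$

and sets $T_i=T_{i-1}\setminus z_i$ and $a_i=\mu(T_i)$.

For $\theta=1/2$ and the error indicator, an object predicted correctly from the others is twice as likely to be deleted as an object predicted wrongly. We write

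$$c_i=c(T_{i-1}),\qquad \lambda_i=\frac{\theta}{1-\theta c_i},\qquad w_i=\frac{k\lambda_i}{k+i},\qquad W=\sum_{i=1}^j w_i,\qquad e_i=\sum_{t=1}^i I(z_t,a_i).$$

All these quantities are known to the learner. With $\Lambda=\theta/(1-\theta)$, they satisfy

$$\theta\le\lambda_i\le\Lambda,\qquad (1+j/k)\,W\ge\sum_{i=1}^j\lambda_i\ge\theta j.\tag{2}$$

**Definition 2.** The *mixture* generated by weighted deletion is the randomized algorithm that applies $a_i$ with probability $w_i/W$. Its test error, its cross-validation estimate, and its bound are, respectively,

$$\hat\nu=\frac1W\sum_{i=1}^jw_i\,\nu(a_i,X^k),\qquad \hat c=\frac1W\sum_{i=1}^j\lambda_i\Bigl(c_i-\frac{e_i}{k+i}\Bigr),\qquad U=\hat c+\frac HW.\tag{3}$$

For $k=\infty$, the estimate $\hat c$ is simply a weighted mean of $j$ leave-one-out estimates. If the loss is convex in the prediction, the deterministic algorithm $\sum_i w_ia_i/W$ has test error at most $\hat\nu$.

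**Theorem 1.** *For any $\mu$, $X^L$, $\theta$, and $j$, we have $\mathrm P\{\hat\nu>U\}\le\eta$. In particular, for any $\varepsilon>0$,*

$$\mathrm P\{\hat\nu-\hat c>\varepsilon\}\le\exp\Bigl(-\frac{\theta j\varepsilon}{1+j/k}\Bigr).\tag{4}$$

Bound (4) has no complexity factor. Its exponent is linear in $\varepsilon$, as in the bounds of [1] for correct methods, although the error level is now arbitrary.

To prove the theorem, we compare weighted deletion with *uniform deletion*, which is given by (1) with $\theta=0$. Probability and expectation under uniform deletion are denoted by $\mathrm P_0$ and $\mathrm E_0$. Put

$$I_i=I(z_i,a_i),\qquad r_i=r(T_i),\qquad D_i=c_i-r_i,$$

$$G_0=1,\qquad G_i=\prod_{t=1}^i\frac{1-\theta r_t}{1-\theta c_t}=\prod_{t=1}^i(1+\lambda_tD_t).$$

Since $(k+i)r_i=k\,\nu(a_i,X^k)+e_i$, we have

$$W(U-\hat\nu)=H+\sum_{i=1}^j\lambda_iD_i.\tag{5}$$

**Lemma 1.** *We have $\mathrm E\,G_j^{-1}=1$. Moreover, for any $i\le j$ and any nonnegative function $f$ of the pair $(T_{i-1},z_i)$,*

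$$\mathrm E\,\frac f{G_{i-1}}\le\frac{\mathrm E_0f}{1-\theta}.\tag{6}$$

*Proof.* By (1), the density of the law of $(T_0,\dots,T_i)$ under $\mathrm P$ with respect to its law under $\mathrm P_0$ is

$$\prod_{t=1}^i\frac{1-\theta I_t}{1-\theta c_t}=F_iG_i,\qquad\text{where}\quad F_i=\prod_{t=1}^i\frac{1-\theta I_t}{1-\theta r_t}.$$

Therefore, $\mathrm E\,G_j^{-1}=\mathrm E_0F_j$ and

$$\mathrm E\,\frac f{G_{i-1}}=\mathrm E_0\Bigl(fF_{i-1}\frac{1-\theta I_i}{1-\theta c_i}\Bigr)\le\frac{\mathrm E_0(fF_{i-1})}{1-\theta}.$$

Under $\mathrm P_0$, the sets $T_j\subset\dots\subset T_0$ are distributed as initial segments of a uniformly random ordering of $X^L$. Hence, given $T_t,\dots,T_j$, the object $z_t$ is uniform on $X^L\setminus T_t$. For $k=\infty$, it is an independent draw from the distribution. In both cases, the conditional mean of $I_t$ is $r_t$, so the $t$th factor of $F_j$ has conditional mean 1.

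The factors with larger indices are functions of $T_t,\dots,T_j$, and so is $f$ when $t<i$. Averaging the factors in the order $t=1,2,\dots$ gives $\mathrm E_0F_j=1$ and $\mathrm E_0(fF_{i-1})=\mathrm E_0f$. ∎

*Proof of Theorem 1.* If $\hat\nu>U$, then (5) implies $G_j\le\exp\sum_i\lambda_iD_i<\eta$. By Lemma 1 and Markov's inequality, this event has probability at most $\eta$. To obtain (4), take $H=\theta j\varepsilon/(1+j/k)$ and use (2). ∎

The loss $I_i$ has conditional mean $c_i$ when objects are deleted and $r_i$ when they are added. This fact was used for uniform orderings in [7]. The identity $\mathrm E\,G_j^{-1}=1$ is analogous to the relations of Jarzynski and Crooks between a process and its time reversal [11, 12].

Theorem 1 alone does not show that $U$ is useful. Deleting well-predicted objects biases the subsequent estimates. An unstable method might react to this bias so strongly that $\hat c$ becomes much larger than $\hat\nu$. A direct comparison with uniform deletion does not exclude this, because the density of the sequence of deleted objects is typically exponential in $j$. The main result is that such a reaction is impossible whenever ordinary cross-validation is accurate.

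Under $\mathrm P_0$, the set $T_{i-1}$ is an ordinary training set of length $l-i+1$, and $z_i$ is a uniformly chosen element of it. Thus, $D_i$ is the error of the ordinary leave-one-out estimate, that is, the estimate minus the true error of one of the algorithms being validated. Its mean is zero, since

$$\mathrm E_0c_i=\mathrm E_0r_i=q_i,\qquad q_i=Q_c^{l-i,\,k+i}(\mu,X^L).$$

The hypotheses below involve only $\mathrm P_0$. They describe the original method on the given data and make no reference to weighted deletion.

**Definition 3.** A quantity $Z$ has a *sub-Gaussian upper tail with parameter* $s>0$ if $\mathrm E_0e^{uZ}\le e^{u^2s^2/2}$ for all $u>0$.

**Theorem 2.** *For any $\mu$ and $X^L$, if $D_1,\dots,D_j$ have sub-Gaussian upper tails with parameter $s$, then*

$$\mathrm E\,(U-\hat\nu)_+\le\frac{1+j/k}{1-\theta}\left(s\sqrt{2\ln\frac2{1-\theta}}+\frac{\Lambda js^2}2+\frac H{\Lambda j}\right).\tag{7}$$

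**Theorem 3.** *Let $\theta=1/2$ and $\rho(\varepsilon)=\max_{i\le j}\mathrm E_0(D_i-\varepsilon)_+$. For any $\mu$, $X^L$, and $\varepsilon\ge0$,*

$$\mathrm P\Bigl\{U-\hat\nu>2\Bigl(1+\frac jk\Bigr)\Bigl(\varepsilon+\frac{H+1}j\Bigr)\Bigr\}\le4j\,e^{j\varepsilon}\rho(\varepsilon).\tag{8}$$

Both theorems rest on (6). This inequality says that the law of the current training set is distorted only to the extent that cross-validation errors have already accumulated. A mildly distorted set, in turn, can add only a small new error. A self-bounding argument of this kind was used by Cruzeiro [13] to estimate densities along flows on Wiener space. Here $D_i$ plays the part of the divergence of the vector field.

**Lemma 2.** *Let $Y_i\ge(D_i)_+$ be functions of $(T_{i-1},z_i)$ for $i=1,\dots,j$.*

*(a) If $K\ge1$, $s>0$, and $\mathrm E_0e^{uY_i}\le Ke^{u^2s^2/2}$ for all $u>0$ and all $i$, then, with $b=\ln\frac K{1-\theta}$,*

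$$\frac1j\sum_{i=1}^j\mathrm EY_i\le s\sqrt{2b}+\frac{\Lambda js^2}2.$$

*(b) If $\theta=1/2$, then, for any $\varepsilon\ge0$,*

$$\mathrm P\Bigl\{\sum_{i=1}^jY_i>j\varepsilon+1\Bigr\}\le4e^{j\varepsilon}\sum_{i=1}^j\mathrm E_0(Y_i-\varepsilon)_+.$$

*Proof.* (a) Put $v_i=\Lambda\sum_{t\le i}\mathrm EY_t$, so that $v_0=0$ and $\mathrm E\ln G_i\le v_i$. Apply (6) to $f=e^{uY_i}$. By Jensen's inequality,

$$u\,\mathrm EY_i-v_{i-1}\le\ln\mathrm E\,\frac{e^{uY_i}}{G_{i-1}}\le b+\frac{u^2s^2}2.$$

Optimizing over $u$ gives $\mathrm EY_i\le s\sqrt{2(v_{i-1}+b)}$. Consequently,

$$v_i+b\le v_{i-1}+b+\Lambda s\sqrt{2(v_{i-1}+b)}\le\Bigl(\sqrt{v_{i-1}+b}+\frac{\Lambda s}{\sqrt2}\Bigr)^2.$$

By induction, $\sqrt{v_j+b}\le\sqrt b+\Lambda js/\sqrt2$. Squaring, subtracting $b$, and dividing by $\Lambda j$ proves (a).

(b) Put $Z_i=(Y_i-\varepsilon)_+$ and $S_i=Z_1+\dots+Z_i$, with $S_0=0$. Since $\lambda_t\le1$, we have $G_{i-1}\le e^{j\varepsilon+S_{i-1}}$. Therefore,

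$$1-e^{-S_j}=\sum_{i=1}^je^{-S_{i-1}}\bigl(1-e^{-Z_i}\bigr)\le e^{j\varepsilon}\sum_{i=1}^j\frac{Z_i}{G_{i-1}}.$$

By (6), the expectation of the right-hand side is at most $2e^{j\varepsilon}\sum_i\mathrm E_0Z_i$. If $\sum_iY_i>j\varepsilon+1$, then $S_j>1$ and the left-hand side exceeds $1/2$. Markov's inequality completes the proof. ∎

*Proof of Theorems 2 and 3.* Take $Y_i=(D_i)_+$. It follows from (2) and (5) that

$$U-\hat\nu\le\frac{1+j/k}{\theta j}\Bigl(H+\Lambda\sum_{i=1}^jY_i\Bigr).$$

Since $e^{uY_i}\le1+e^{uD_i}$, Lemma 2(a) applies with $K=2$ and gives (7). Lemma 2(b) gives (8). ∎

The next three statements are obtained by substituting the indicated depth, which is assumed to satisfy $1\le j<l$.

**Corollary 1.** *Let $\theta\le1/2$, $s\le1$, and $j=\lceil\sqrt{2H}/(\Lambda s)\rceil$. Under the hypothesis of Theorem 2,*

$$\mathrm E\,(U-\hat\nu)_+\le\frac{1+j/k}{1-\theta}\;s\,\bigl(\sqrt{2H}+2.2\bigr).\tag{9}$$

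A learner who knew that the error of cross-validation is sub-Gaussian with parameter $s$ would add the Chernoff margin $s\sqrt{2H}$ to the estimate. For small $\theta$, $\eta$, and $j/k$, bound (9) has the same leading term. The difference is that $U$ remains valid if the supposed value of $s$ is wrong.

The leading constant cannot be improved. Let $k=\infty$, and let $\mu$ always return the same classifier, with error probability $1/2$. By Hoeffding's lemma, one can take $s=(1+o(1))s_0$ as $l\to\infty$, where $s_0=1/(2\sqrt l)$. Let $U'$ be any bound for this classifier that is valid for all distributions, let $\Phi$ be the normal distribution function, and put $\zeta=\Phi^{-1}(1-\eta)$.

For $u>0$, the event $U'<1/2+us_0$ has probability at most $\eta$ when the error probability is $1/2+us_0$. By the Neyman–Pearson lemma and the central limit theorem, its probability at error $1/2$ is at most $\Phi(u-\zeta)+o(1)$. Integrating over $u$ and using Fatou's lemma gives $\mathrm E(U'-1/2)_+\ge(\zeta-o(1))s_0$. Finally, $\zeta\sim\sqrt{2H}$ as $\eta\to0$.

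**Corollary 2.** *Let $\theta=1/2$, $H\ge1$, and $j=\lfloor H/\varepsilon\rfloor\le k$. If $\rho(\varepsilon)\le\varepsilon\eta^2/(4H)$, then, with probability at least $1-2\eta$,*

$$\hat\nu\le U\le\hat\nu+20\varepsilon.$$

Since $D_i\le1$, it suffices that $\mathrm P_0\{D_i>\varepsilon\}\le\varepsilon\eta^2/(4H)$ for all $i\le j$. Thus, whatever the shape of the tail, the overestimation is at most a constant multiple of a high quantile of the true error of cross-validation.

**Corollary 3.** *Let $\theta=1/2$, $0<\gamma<1$, and $j=\lfloor\gamma/(2s)\rfloor\le k$. If $\mathrm E_0|D_i|\le s$ for all $i\le j$, then, with probability at least $1-\eta-\gamma$,*

$$\hat\nu\le U\le\hat\nu+\frac{16\,s\,(H+1)}{\gamma}.$$

Only the first moment is involved here. Even if $s$ were known, Markov's inequality would require the margin $s/\eta$. The margin above is logarithmic in $1/\eta$, and $\gamma$ affects only the tightness of the bound.

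For example, let $k=\infty$ and consider binary classification. Suppose that, at the training lengths involved, deleting one object changes the prediction on a random object with probability at most $\beta$. By the Rogers–Devroye–Wagner inequality [3, Theorem 24.2], $\mathrm E_0(c(T)-r(T))^2\le1/|T|+6\beta$. Hence, Corollary 3 applies whenever $s\ge\beta+\sqrt{1/(l-j)+6\beta}$. If $\beta=O(1/l)$, deleting $O(\sqrt l)$ objects gives a bound of accuracy $O(H/\sqrt l)$.

The depth in these corollaries depends on the unknown accuracy. Since every depth gives a valid bound, it can be chosen from the data, and so can the method. The next theorem also compares the resulting bound with the complete cross-validation functional of the original method.

**Theorem 4.** *Let $\mu_1,\dots,\mu_M$ be arbitrary methods, let $J$ be the set of powers of two less than $l$, and let $\theta=1/2$. For each method and each depth in $J$, compute (3) with $H$ replaced by $H_*=\ln(M|J|/\eta)$. Let $U_*$ be the least of these bounds, and let $\hat\nu_*$ be the test error of the corresponding mixture. Then, for any $X^L$,*

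$$\mathrm P\{\hat\nu_*>U_*\}\le\eta.$$

*Moreover, fix any one of the methods and any $j\in J$, and put $q=\max_{i\le j}q_i$ for this method.*

*(a) If $D_i$ and $c_i-q_i$ have sub-Gaussian upper tails with parameter $s$ for all $i\le j$, then*

$$\mathrm E\,U_*\le\Bigl(1+\frac jk\Bigr)\Bigl(q+4s+js^2+\frac{2H_*}j\Bigr).$$

*(b) If $\mathrm E_0|D_i|\le s$ and $\mathrm E_0|c_i-q_i|\le s$ for all $i\le j$, then, with probability at least $1-4js$,*

$$U_*\le\Bigl(1+\frac jk\Bigr)\Bigl(q+\frac{2(H_*+1)}j\Bigr).$$

*Proof.* The first assertion follows from Theorem 1 and the union bound. For the fixed method and depth, put $Y_i=\max\{0,\,D_i,\,c_i-q_i\}$. Since $e_i\ge0$ and $\lambda_ic_i\le\lambda_iq+Y_i$, relations (2) and (3) give

$$U_*\le\Bigl(1+\frac jk\Bigr)\Bigl(q+\frac2j\sum_{i=1}^jY_i+\frac{2H_*}j\Bigr).$$

In case (a), apply Lemma 2(a) with $K=3$ and note that $2\sqrt{2\ln6}<4$. In case (b), both $D_i$ and $c_i-q_i$ have mean zero under $\mathrm P_0$, so $\mathrm E_0Y_i\le s$. It remains to apply Lemma 2(b) with $\varepsilon=0$. ∎

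If $\sqrt{H_*}/s\le j\le2\sqrt{H_*}/s$, the second factor in (a) is at most $q+s(4+3\sqrt{H_*})$. The procedure uses neither $s$ nor $q$, and nothing is required of the other $M-1$ methods. Unreliable candidates therefore affect the guarantee only through the term $\ln M$.

For comparison, suppose that $k\ge l$, $s\asymp l^{-1/2}$, and withholding $j$ objects raises the mean error by an amount of order $j/l$. The expected hold-out bound then exceeds $Q_c^{l,k}$ by an amount of order $j/l+j^{-1/2}$, which is at least $l^{-1/3}$ for every $j$. For fixed $M$ and $\eta$, the excess in Theorem 4(a) is $O(\sqrt{\ln\ln l/l})$.

We now show that the weights in (1) cannot be omitted and that the depth cannot be substantially reduced. Both statements concern $k=\infty$. Integrating (4) gives $\mathrm E(\hat\nu-\hat c)_+\le1/(\theta j)$ for every method. Uniform deletion has no such property.

**Theorem 5.** *For $2\le j\le l/2$, there exist a method and a distribution such that*

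$$\mathrm E_0\Bigl(\frac1j\sum_{i=1}^j(r_i-c_i)\Bigr)_+\ge\frac1{25\sqrt j}.$$

*Proof.* Let the objects be equiprobable signs $x=\pm1$. Denote the sum of the objects of $T$ by $\Sigma(T)$, and put $\Sigma_i=\Sigma(T_i)$ and $\alpha=j^{-1/2}$. Let $\mu(T)$ be a randomized classifier with

$$I(x,\mu(T))=\tfrac12\bigl(1+x\sin\alpha\Sigma(T)\bigr).$$

Then $r_i=1/2$. Under $\mathrm P_0$, the conditional mean of $I_i$ given $T_0,\dots,T_{i-1}$ is $c_i$, and $\Sigma_0=\Sigma_i+z_i+\dots+z_1$ is a sum of independent terms. Hence,

$$\mathrm E_0(D_i\cos\alpha\Sigma_0)=\tfrac12\,\mathrm E_0(z_i\sin\alpha\Sigma_i\cos\alpha\Sigma_0)=-\tfrac12\sin\alpha\,\cos^{i-1}\!\alpha\;\mathrm E_0\sin^2\alpha\Sigma_i.$$

Here $\sin\alpha\ge0.9\alpha$ and $\cos^{i-1}\alpha\ge1-j\alpha^2/2=1/2$. Since $l-i\ge j$, we also have

$$\mathrm E_0\sin^2\alpha\Sigma_i=\tfrac12\bigl(1-\cos^{l-i}2\alpha\bigr)\ge\tfrac12\bigl(1-e^{-2}\bigr)>0.4.$$

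Thus, $\bar D=\frac1j\sum_iD_i$ satisfies $\mathrm E_0|\bar D|\ge0.09\alpha$. Since $\mathrm E_0\bar D=0$, we obtain $\mathrm E_0(-\bar D)_+\ge0.045\alpha$. ∎

**Definition 4.** A *validation rule of depth* $j$ observes the table of losses $I(x,\mu(T))$ for all $T\subseteq X^l$ with $|X^l\setminus T|\le j$ and all $x\in X^l\setminus T$. The table is indexed by the numbers of the objects. The rule returns, possibly at random, a number $U$ and a probability distribution on these sets $T$. It is *valid* if, for every method and every distribution of objects, the expected loss of the resulting mixture of the algorithms $\mu(T)$ exceeds $U$ with probability at most $\eta$.

Hold-out, progressive validation, and (3) are rules of this kind.

**Theorem 6.** *Let $1\le m\le j<l$ and $\eta<\frac14(j+1)^{-m}$. When applied to a method that never makes errors, any valid rule of depth $j$ returns $U\ge m/(8j)$ with probability greater than $1/2$.*

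*Proof.* Suppose that, on the zero table, the rule returns $U<m/(8j)$ with probability at least $1/2$. Let each object have one of the colors $0,1,\dots,m$, where each nonzero color has probability $1/(4j)$. Denote the number of objects of color $t$ in $T$ by $N_t(T)$. For a vector of residues $p=(p_1,\dots,p_m)$ modulo $j+1$, let $\mu_p(T)$ err exactly on the objects of those colors $t\ge1$ for which $N_t(T)\equiv p_t$.

Let $A_p$ be the event that $N_t(X^l)\equiv p_t$ for all $t\ge1$. On this event, for $|X^l\setminus T|\le j$, the algorithm $\mu_p(T)$ errs exactly on the nonzero colors that are absent from $X^l\setminus T$. In particular, the table of $\mu_p$ is zero.

Generate the response of the rule to the zero table independently of $X^l$. Let $B$ be the number of nonzero colors present in $X^l\setminus T$, averaged over the returned distribution of $T$. Given the response, the mean of $B$ is at most $m/4$. Therefore, the event $\{U<m/(8j),\ B\le m/2\}$ has probability at least $1/4$.

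For some $p$, the intersection of this event with $A_p$ has probability at least $\frac14(j+1)^{-m}>\eta$. On this intersection, the mixture obtained from $\mu_p$ has expected loss $(m-B)/(4j)\ge m/(8j)>U$. This contradicts validity. ∎

On the zero table, (3) gives $U=H/(\theta j)$. Thus, for $\ln(5j+5)\le H\le j$, no valid rule can reduce this term by more than a factor $O(\ln(j+1))$, even when cross-validation is exact.

We conclude with two variants of the construction. First, leave-one-out can be replaced by complete cross-validation with $p$ test objects. For this purpose, apply the results, with $j\le l-p$, to the randomized method that discards $p-1$ uniformly chosen objects and then calls $\mu$. Its leave-one-out estimate on $T$ is exactly $Q_c^{|T|-p,\,p}(\mu,T)$.

Second, Definition 1 calls the method up to $jl$ times, but $j^2$ calls suffice. Let $\theta=1/2$ and $2j\le l$. At step $i$, draw $j$ candidates uniformly without replacement from $T_{i-1}$, and let $c_i$ be their mean leave-one-out loss. Choose $z_i$ among the candidates with probability proportional to the numerator in (1). Lemma 1 and Theorem 1 remain true with the same proofs.

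To estimate the overestimation in this variant, retain the notation $D_i=c(T_{i-1})-r_i$ and put $\xi_i=c_i-c(T_{i-1})$. Then $D_i+\xi_i$ takes the place of $D_i$ in $G_i$ and in (5). Given the preceding steps, $\xi_i$ has mean zero and variance at most $1/(4j)$. Moreover, $\lambda_i$ differs by at most $|\xi_i|$ from $1/(2-c(T_{i-1}))$, which is determined by those steps and does not exceed 1. Hence,

$$\mathrm E\Bigl|\sum_{t\le i}\lambda_t\xi_t\Bigr|\le\frac12+\frac14<1\qquad\text{for all } i\le j.$$

The proof of Lemma 2(a) then applies with $b+1$ in place of $b$, and (7) holds with both the logarithm and $H$ increased by 1. For $s\asymp l^{-1/2}$ and fixed $\eta$, this requires $O(l)$ calls, the same order as ordinary leave-one-out.

All the bounds obtained are one-sided and concern the mixture of Definition 2. No validation rule can give a nontrivial bound for $\mu(X^l)$ itself, since this algorithm can be changed arbitrarily without changing the table. It remains open whether comparable accuracy is attainable for a single algorithm $\mu(T)$ with $|T|=l-O(\sqrt l)$ under the hypotheses of Theorem 4(a) with $s\asymp l^{-1/2}$.
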